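# Euler meets Fatou: An Elementary Proof of the Forward-Backward Radon-Nikodym Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Vargas, Padhy, Blessing and Nüsken base their framework for diffusion samplers on a formula for the Radon-Nikodym derivative between a forward and a reverse-time diffusion. We prove this formula without Girsanov's theorem. For Euler chains it is an identity between Gaussian densities. Fatou's lemma turns that identity into an inequality in continuous time, and exchanging the two chains gives the opposite inequality. From stochastic analysis we use only the construction of the Itô integral and the quadratic variation of Brownian motion. No moment estimate is needed, so the proof covers all non-explosive $C^1$ drifts. The controlled Crooks and Jarzynski identities follow by the trapezoidal rule.

## 1 Introduction

Many diffusion samplers are trained by comparing a process that runs forward from a prior with one that runs backward from the target. The result that makes this comparison computable is the forward-backward Radon-Nikodym formula of Vargas et al. (2024, Proposition 2.2). Their training objectives and their controlled Crooks identity are derived from it. Our aim is to prove it with as little machinery as possible. We first fix the setting.

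**Forward and reverse-time diffusions.** Let $\sigma,T>0$, and let $W$ be a standard Brownian motion in $\mathbb R^d$. Consider

$$X_t=X_0+\int_0^t a_s(X_s)\,\mathrm ds+\sigma W_t,\qquad X_0\sim\mu, \tag{1a}$$

$$\widetilde X_t=\widetilde X_T-\int_t^T b_s(\widetilde X_s)\,\mathrm ds-\sigma (W_T-W_t),\qquad \widetilde X_T\sim\nu, \tag{1b}$$

where $X_0$ and $\widetilde X_T$ are independent of $W$. We write $\overrightarrow{\mathbb P}^{\mu,a}$ and $\overleftarrow{\mathbb P}^{\nu,b}$ for the laws of the solutions on $C([0,T];\mathbb R^d)$, and $Y$ for a generic path.

Throughout, drifts are $C^1$ in $(t,x)$ and *non-explosive*: from every starting point, the corresponding equation almost surely has a solution on all of $[0,T]$. This includes the smooth, globally Lipschitz drifts of Vargas et al. (2024, Assumption A.1).

**Proofs through Girsanov's theorem.** Vargas et al. apply Girsanov's theorem once in each time direction and join the two results along a reference diffusion. Blessing et al. (2025) follow this route for underdamped dynamics, and Guo et al. (2026) follow it for Jarzynski's equality. Richter & Berner (2024) obtained a version of the formula concurrently, from Girsanov's theorem, the time-reversal theorem for diffusions, Itô's formula and a PDE for the log-density.

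These arguments can be written briefly because the analytic work is inside Girsanov's formula, which is itself a special case of the statement to be proved. That work consists of Itô calculus, Lévy's characterisation of Brownian motion, and showing that a stochastic exponential is a true martingale. Vargas et al. also draw on the theory of backward integration and, for the Lebesgue reference used in their sampler, on unbounded path measures.

**Outline and contributions.** We replace all of these tools by a first-order Taylor expansion and Fatou's lemma. In Section 2.1 we compare the forward and backward Euler chains directly. In Section 2.2 we pass to the limit, using the symmetry between the chains in place of an integrability condition. The reference process enters only at the end, by subtracting an expression that equals zero. Section 3 derives the fluctuation theorems. Appendix A states the two facts about Brownian motion that we use, and Appendix B contains the complete proofs.

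## 2 From Euler chains to path measures

### 2.1 The formula in discrete time

Put $h=2^{-n}T$, $t_k=kh$ and $\Delta_kY=Y_{t_{k+1}}-Y_{t_k}$. Sums and products run over $0\le k<2^n$. The Euler chains for (1), interpolated linearly between grid points, are

$$
\begin{aligned}
X^n_{t_{k+1}}&=X^n_{t_k}+h\,a_{t_k}(X^n_{t_k})+\sigma\Delta_kW, & X^n_0&=X_0,\\
\widetilde X^n_{t_k}&=\widetilde X^n_{t_{k+1}}-h\,b_{t_{k+1}}(\widetilde X^n_{t_{k+1}})-\sigma\Delta_kW, & \widetilde X^n_T&=\widetilde X_T.
\end{aligned}
$$

For a vector field $f$, define the left and right sums

$$\overrightarrow I_n(f,Y)=\sum_k f_{t_k}(Y_{t_k})\cdot\Delta_kY,\qquad \overleftarrow I_n(f,Y)=\sum_k f_{t_{k+1}}(Y_{t_{k+1}})\cdot\Delta_kY,$$

and set

$$
\begin{aligned}
A_n^a(Y)&=\tfrac1{\sigma^2}\overrightarrow I_n(a,Y)-\tfrac h{2\sigma^2}\sum_k|a_{t_k}(Y_{t_k})|^2,\\
B_n^b(Y)&=\tfrac1{\sigma^2}\overleftarrow I_n(b,Y)-\tfrac h{2\sigma^2}\sum_k|b_{t_{k+1}}(Y_{t_{k+1}})|^2.
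\end{aligned}
$$

Expand the squares in the Gaussian transition densities. The grid values of $X^n$ given $X_0$, and those of $\widetilde X^n$ given $\widetilde X_T$, then have the respective densities

$$g_n\,e^{A_n^a}\quad\text{and}\quad g_n\,e^{B_n^b},\qquad\text{where } g_n(Y)=\prod_k\mathcal N(\Delta_kY\,|\,0,\sigma^2hI). \tag{2}$$

The factor $g_n$ is the same for both chains. Hence, if $\mu$ and $\nu$ have positive Lebesgue densities, denoted by the same letters,

$$\mathrm{Law}(X^n)=\frac{\mu(Y_0)}{\nu(Y_T)}\,e^{A_n^a-B_n^b}\;\mathrm{Law}(\widetilde X^n). \tag{3}$$

### 2.2 The limit of vanishing step size

A limit of likelihood ratios can lose mass. The next lemma excludes this when the logarithms of the ratios converge along both sequences.

**Lemma 2.1** (two-sided Fatou lemma). *Let $X^n\to X$ and $\widetilde X^n\to\widetilde X$ be any random continuous paths converging uniformly, almost surely. Let $L_n$ and $L$ be real Borel functions on path space with $\mathrm{Law}(X^n)=e^{L_n}\mathrm{Law}(\widetilde X^n)$. If $L_n(X^n)\to L(X)$ and $L_n(\widetilde X^n)\to L(\widetilde X)$ in probability, then $\mathrm{Law}(X)=e^{L}\,\mathrm{Law}(\widetilde X)$.*

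So the sums in (3) need only converge in probability.

**Lemma 2.2** (Riemann sums). *Let $X$ solve either (1a) or (1b), let $X^n$ be its Euler chain, and let $f$ be a $C^1$ vector field. Then $X^n\to X$ uniformly, almost surely. The sums $\overrightarrow I_n(f,X)$ and $\overrightarrow I_n(f,X^n)$ converge in probability to a common finite limit, and so do $\overleftarrow I_n(f,X)$ and $\overleftarrow I_n(f,X^n)$. These limits, the forward and backward Itô integrals, satisfy*

$$\int_0^T f_t(X_t)\cdot\overleftarrow{\mathrm d}X_t-\int_0^T f_t(X_t)\cdot\overrightarrow{\mathrm d}X_t=\sigma^2\int_0^T(\nabla\cdot f_t)(X_t)\,\mathrm dt. \tag{4}$$

The limits of $A_n^a$ and $B_n^b$ are therefore

$$A^a=\tfrac1{\sigma^2}\int_0^T a_t(Y_t)\cdot\Big(\overrightarrow{\mathrm d}Y_t-\tfrac12a_t(Y_t)\,\mathrm dt\Big),\qquad B^b=\tfrac1{\sigma^2}\int_0^T b_t(Y_t)\cdot\Big(\overleftarrow{\mathrm d}Y_t-\tfrac12b_t(Y_t)\,\mathrm dt\Big).$$

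**Theorem 2.3** (forward-backward Radon-Nikodym formula; Vargas et al., 2024).

*(i) If $\mu$ and $\nu$ have Lebesgue densities and $\nu>0$, then*

$$\overrightarrow{\mathbb P}^{\mu,a}=\frac{\mu(Y_0)}{\nu(Y_T)}\,e^{A^a-B^b}\;\overleftarrow{\mathbb P}^{\nu,b}. \tag{5}$$

*(ii) Let $R=\overrightarrow{\mathbb P}^{\Gamma_0,\gamma^+}=\overleftarrow{\mathbb P}^{\Gamma_T,\gamma^-}$ be a reference path measure. Suppose that $\mu\ll\Gamma_0$ and that $\nu$ is equivalent to $\Gamma_T$. Then $\overrightarrow{\mathbb P}^{\mu,a}\ll\overleftarrow{\mathbb P}^{\nu,b}$ and, $\overrightarrow{\mathbb P}^{\mu,a}$-almost surely,*

$$
\begin{aligned}
\ln\frac{\mathrm d\overrightarrow{\mathbb P}^{\mu,a}}{\mathrm d\overleftarrow{\mathbb P}^{\nu,b}}(Y)
={}&\ln\frac{\mathrm d\mu}{\mathrm d\Gamma_0}(Y_0)-\ln\frac{\mathrm d\nu}{\mathrm d\Gamma_T}(Y_T)\\
&+\tfrac1{\sigma^2}\int_0^T(a_t-\gamma_t^+)(Y_t)\cdot\Big(\overrightarrow{\mathrm d}Y_t-\tfrac12(a_t+\gamma_t^+)(Y_t)\,\mathrm dt\Big)\\
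&-\tfrac1{\sigma^2}\int_0^T(b_t-\gamma_t^-)(Y_t)\cdot\Big(\overleftarrow{\mathrm d}Y_t-\tfrac12(b_t+\gamma_t^-)(Y_t)\,\mathrm dt\Big).
\end{aligned}\tag{6}
$$

*Proof.* The two lemmas turn (3) into (5). Applying (5) to the two descriptions of $R$ and subtracting logarithms gives (6). The details are in Appendix B.3. ∎

**Remark 1** (The original hypotheses). Vargas et al. assume that $R$ is absolutely continuous with respect to both path measures, which gives $\Gamma_T\ll\nu$. The derivatives in their formula presuppose $\mu\ll\Gamma_0$ and $\nu\ll\Gamma_T$. Thus (ii) contains their Proposition 2.2; Remark 5 covers the reading in which $\mu$ and $\nu$ may have singular parts. Part (i) is their formula for the Lebesgue reference with $\gamma^\pm=0$.

**Remark 2** (Novikov's condition). The integrability step that Lemma 2.1 removes needs care even for linear drifts. Take $d=\sigma=1$ and $a_t(x)=x$. We have $\int_0^TW_t^2\,\mathrm dt\ge T^{-1}(\int_0^TW_t\,\mathrm dt)^2$, and the last integral is Gaussian with variance $T^3/3$. So $\mathbb E\exp(\frac12\int_0^TW_t^2\,\mathrm dt)=\infty$ when $T^2>3$, and Novikov's condition fails. A proof through Girsanov's theorem then needs a finer criterion, such as that of Beneš (Karatzas & Shreve, 1991, Section 3.5).

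## 3 Controlled annealing and fluctuation theorems

Let $\hat\pi\in C^2([0,T]\times\mathbb R^d)$ be positive, with $Z_t=\int\hat\pi_t\,\mathrm dx<\infty$ and $\pi_t=\hat\pi_t/Z_t$. Given a $C^1$ control $v$, consider (1) with noise level $\sqrt2\sigma$ and the drifts

$$a=v+\sigma^2\nabla\ln\hat\pi,\qquad b=v-\sigma^2\nabla\ln\hat\pi,$$

assumed non-explosive. The Controlled Monte Carlo Diffusion sampler is the case $v=\nabla\phi$. Define the free energy $\mathcal F_t=-\sigma^2\ln Z_t$, and the work and control terms

$$\mathcal W=-\sigma^2\int_0^T(\partial_t\ln\hat\pi_t)(Y_t)\,\mathrm dt,\qquad \mathcal C=-\int_0^T(v_t\cdot\nabla\ln\hat\pi_t+\nabla\cdot v_t)(Y_t)\,\mathrm dt.$$

**Proposition 3.1** (controlled Crooks and Jarzynski identities; Vargas et al., 2024, Proposition 3.3). *The measures $\overrightarrow{\mathbb P}^{\pi_0,a}$ and $\overleftarrow{\mathbb P}^{\pi_T,b}$ are equivalent, and*

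$$\frac{\mathrm d\overrightarrow{\mathbb P}^{\pi_0,a}}{\mathrm d\overleftarrow{\mathbb P}^{\pi_T,b}}=\exp\Big(\frac{\mathcal W-(\mathcal F_T-\mathcal F_0)}{\sigma^2}+\mathcal C\Big),\qquad \mathbb E_{\overrightarrow{\mathbb P}^{\pi_0,a}}\big[e^{-\mathcal W/\sigma^2-\mathcal C}\big]=\frac{Z_T}{Z_0}. \tag{7}$$

In (5), the score contributes the average of a left and a right sum, which telescopes by the trapezoidal rule. The control contributes their difference, which is given by (4). See Appendix B.4.

**Remark 3** (The implemented estimator). Algorithm 1 of Vargas et al. computes the weight $\hat\pi_T(Y_T)\,\pi_0(Y_0)^{-1}e^{B_n^b-A_n^a}$ along $X^n$. It has mean $Z_T$ by (3) and converges in probability by Lemma 2.2. Its limit has mean $Z_T$ by (5), so Scheffé's lemma gives convergence in $L^1$.

**Remark 4** (Further related work). Ratios such as (3) are classical, and underlie the argument of Crooks (1999). Vargas et al. (2024, Proposition E.1) recover (3) by discretising (5). Berner et al. (2026) prove that discrete-time objectives converge to their continuous-time counterparts, building on the known continuous-time formula; see also He et al. (2026). This is the work closest to ours, and Lemma 2.2 is a standard approximation result of the same kind.

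Lemma 2.1 is a symmetric form of Le Cam's contiguity lemmas (van der Vaart, 1998, Chapter 6). Blanchet & Ruf (2016) use weak convergence and tightness to avoid Novikov's condition. For two forward diffusions, it has long been known that almost sure finiteness conditions can replace exponential moments (Liptser & Shiryaev, 2001, Chapter 7). Our contribution is to combine these ideas into a proof of the forward-backward formula that assumes no continuous-time change of measure.

The identities (7) extend those of Jarzynski (1997) and Crooks (1999). Controlled versions go back to Vaikuntanathan & Jarzynski (2008), and Hartmann et al. (2019) treat them by PDE methods.

## 4 Discussion

The forward-backward formula is the limit of a Gaussian identity, and the symmetry of that identity is what justifies the limit. The proof uses no Girsanov theorem, Itô formula, exponential martingale or time-reversal theorem, and it yields the conversion formula (4) along the way. As in the original statement, we have taken the noise level to be constant and the drifts to be regular on the closed time interval. State-dependent noise and drifts that are singular at an endpoint are not treated here.

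## A Background from stochastic analysis

For fixed $W$, the equations (1) are ordinary integral equations with locally Lipschitz coefficients, so their solutions are unique. The solution of (1a) and its grid approximations $X^n_{t_k}$ are adapted to the filtration generated by $X_0$ and $W$. We use two facts about $W$.

**(F1) Construction of the Itô integral.** If adapted step processes $H^n$ converge uniformly on $[0,T)$, almost surely, to a continuous adapted process $H$, then $\int_0^TH^n_t\cdot\mathrm dW_t\to\int_0^TH_t\cdot\mathrm dW_t$ in probability (Karatzas & Shreve, 1991, Section 3.2).

**(F2) Quadratic variation.** Almost surely, for all continuous $c:[0,T]\to\mathbb R$ and all $i,j$,

$$\sum_k c(t_k)\,\Delta_kW^i\,\Delta_kW^j\longrightarrow\delta_{ij}\int_0^Tc(t)\,\mathrm dt.$$

Indeed, if $c$ is the indicator of a half-open dyadic interval, the sum eventually has the stated mean and has variance $O(2^{-n})$, so it converges almost surely. In particular, $\sum_k|\Delta_kW|^2$ stays bounded. Uniform approximation then gives all continuous $c$ at once.

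**Versions of the integrals.** Each proof below involves finitely many path measures of the form (1). By Lemma 2.2, the sums $\overrightarrow I_n(f,Y)$ and $\overleftarrow I_n(f,Y)$ are Cauchy in measure under each of them, and hence under their sum. We fix finite Borel versions of the limits under that sum. Thus $A^a$ and $B^b$ denote the same functions on path space under every measure involved.

## B Proofs

### B.1 Proof of Lemma 2.1 (two-sided Fatou lemma)

Write $P=\mathrm{Law}(X)$ and $Q=\mathrm{Law}(\widetilde X)$. Pass to a subsequence along which all the convergences hold almost surely. For bounded continuous $F\ge0$, bounded convergence and Fatou's lemma give

$$\mathbb E F(X)=\lim_n\mathbb E F(X^n)=\lim_n\mathbb E\big[F(\widetilde X^n)e^{L_n(\widetilde X^n)}\big]\ \ge\ \mathbb E\big[F(\widetilde X)e^{L(\widetilde X)}\big].$$

Taking $F=1$ shows that $e^LQ$ is finite. Such test functions determine the order of finite Borel measures on a metric space, so $P\ge e^LQ$.

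Exchanging the two sequences gives $Q\ge e^{-L}P$, that is, $e^LQ\ge P$. ∎

### B.2 Proof of Lemma 2.2 (Riemann sums)

It suffices to treat (1a). Relabelling $t$ as $T-t$ turns (1b) and its chain into (1a) and its chain, with drift $-b_{T-t}$ and Brownian motion $W_{T-t}-W_T$. It exchanges left and right sums and changes their signs, which preserves (4).

*The paths.* Fix a sample path. Let $\omega$ be the modulus of continuity of $t\mapsto a_t(X_t)$. Let $C$ be a Lipschitz constant for all $a_t$ on a ball containing every point within distance $1$ of the path. The errors $e_k=|X^n_{t_k}-X_{t_k}|$ satisfy $e_0=0$ and, as long as $e_k\le1$,

$$e_{k+1}\le(1+Ch)\,e_k+h\,\omega(h).$$

Once $Te^{CT}\omega(h)\le1$, induction gives $e_k\le t_ke^{Ct_k}\omega(h)$ for all $k$. Thus $X^n\to X$ uniformly.

Now let $U$ stand for either $X$ or $X^n$. Almost surely and uniformly in $k$,

$$U_{t_k}=X_{t_k}+o(1),\qquad \Delta_kU=\sigma\Delta_kW+h\,a_{t_k}(X_{t_k})+o(h). \tag{8}$$

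*Left sums.* By (8),

$$\overrightarrow I_n(f,U)=\sigma\sum_kf_{t_k}(U_{t_k})\cdot\Delta_kW+\int_0^T(f_t\cdot a_t)(X_t)\,\mathrm dt+o(1).$$

By (F1), the sum on the right converges in probability to $\int_0^Tf_t(X_t)\cdot\mathrm dW_t$ for both choices of $U$.

*Right sums.* Since $f$ is $C^1$ and the paths stay in a compact set, Taylor's formula and (8) give, uniformly in $k$,

$$\big(f_{t_{k+1}}(U_{t_{k+1}})-f_{t_k}(U_{t_k})\big)\cdot\Delta_kU=\sigma^2\,\Delta_kW\cdot Df_{t_k}(X_{t_k})\,\Delta_kW+o\big(|\Delta_kW|^2+h\big),$$

where $Df$ is the spatial Jacobian. Sum over $k$. By (F2), the total error tends to zero and

$$\overleftarrow I_n(f,U)-\overrightarrow I_n(f,U)\longrightarrow\sigma^2\int_0^T(\nabla\cdot f_t)(X_t)\,\mathrm dt$$

almost surely, again for both choices of $U$. ∎

### B.3 Proof of Theorem 2.3 (forward-backward Radon-Nikodym formula)

(i) First let both boundary densities be the standard Gaussian density $\varphi$. By (3) and Lemma 2.2, we may apply Lemma 2.1 with

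$$L_n=\ln\frac{\varphi(Y_0)}{\varphi(Y_T)}+A_n^a-B_n^b,\qquad L=\ln\frac{\varphi(Y_0)}{\varphi(Y_T)}+A^a-B^b.$$

Here the boundary terms and the sums involving $|a|^2$ and $|b|^2$ converge because the paths converge uniformly. This proves (5) for $\mu=\nu=\varphi$. The general case follows by reweighting the point from which each process starts:

$$\overrightarrow{\mathbb P}^{\mu,a}=\frac{\mu}{\varphi}(Y_0)\,\overrightarrow{\mathbb P}^{\varphi,a},\qquad \overleftarrow{\mathbb P}^{\varphi,b}=\frac{\varphi}{\nu}(Y_T)\,\overleftarrow{\mathbb P}^{\nu,b}.$$

(ii) We first check that $\Gamma_0$ and $\Gamma_T$ have positive densities. By (2), the forward chains started from $\Gamma_0$ with drifts $\gamma^+$ and $0$ have likelihood ratio $\exp(A_n^{\gamma^+})$. The two lemmas then show that $R$ is equivalent to $\overrightarrow{\mathbb P}^{\Gamma_0,0}$. So its marginal $\Gamma_T$ is equivalent to $\Gamma_0*\mathcal N(0,\sigma^2TI)$, and hence to Lebesgue measure. The backward chains give the same conclusion for $\Gamma_0$.

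Consequently $\mu$ and $\nu$ have densities, we may take $\nu>0$, and (5) holds. Part (i), applied to the two descriptions of $R$, also gives

$$0=\ln\Gamma_0(Y_0)-\ln\Gamma_T(Y_T)+A^{\gamma^+}-B^{\gamma^-}\qquad R\text{-almost surely.} \tag{9}$$

By (i) again, $\overrightarrow{\mathbb P}^{\mu,a}\ll\overleftarrow{\mathbb P}^{\Gamma_T,\gamma^-}=R$, so (9) holds $\overrightarrow{\mathbb P}^{\mu,a}$-almost surely. Subtract (9) from the logarithm of the density in (5). Since $|a|^2-|\gamma^+|^2=(a-\gamma^+)\cdot(a+\gamma^+)$, and likewise for $b$ and $\gamma^-$, the result is (6). ∎

**Remark 5** (Singular boundary laws). Suppose only that $R$ is absolutely continuous with respect to both path measures. Let $N$ be a Lebesgue-null set carrying the singular parts of $\mu$ and $\nu$. The first step of (ii) applies to any boundary law and drift, so

$$\overrightarrow{\mathbb P}^{\mu,a}(Y_T\in N)=0=\overleftarrow{\mathbb P}^{\nu,b}(Y_0\in N).$$

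On $\{Y_0\notin N,\ Y_T\notin N\}$, the two path measures are therefore those generated by the absolutely continuous parts of $\mu$ and $\nu$. These parts are equivalent to $\Gamma_0$ and $\Gamma_T$, so (ii) gives (6) there, the normalising constants cancelling. On $\{Y_0\in N\}$, both sides of (6) equal $+\infty$ under the usual convention for singular parts.

### B.4 Proof of Proposition 3.1 (controlled Crooks and Jarzynski identities)

Write $u=\ln\hat\pi$, and apply (4) and (5) with $2\sigma^2$ in place of $\sigma^2$. The density in (5) is positive, so the two measures are equivalent. Since $|a|^2-|b|^2=4\sigma^2\,v\cdot\nabla u$, we obtain

$$A^a-B^b=\tfrac12\int_0^T\nabla u_t(Y_t)\cdot\big(\overrightarrow{\mathrm d}Y_t+\overleftarrow{\mathrm d}Y_t\big)+\mathcal C. \tag{10}$$

Apply the trapezoidal rule to the derivative of $u$ along the segment from $(t_k,Y_{t_k})$ to $(t_{k+1},Y_{t_{k+1}})$. As $u$ is $C^2$, this gives, uniformly in $k$,

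$$u_{t_{k+1}}(Y_{t_{k+1}})-u_{t_k}(Y_{t_k})=\tfrac12\big(\nabla u_{t_k}(Y_{t_k})+\nabla u_{t_{k+1}}(Y_{t_{k+1}})\big)\cdot\Delta_kY+h\,(\partial_tu)_{t_k}(Y_{t_k})+o\big(|\Delta_kY|^2+h\big).$$

By (8) and (F2), $\sum_k|\Delta_kY|^2$ is almost surely bounded. Summing over $k$ shows that the first term on the right of (10) equals $u_T(Y_T)-u_0(Y_0)+\mathcal W/\sigma^2$.

Since $\ln\pi_t=u_t-\ln Z_t$, the logarithm of the density in (5) is

$$\ln(Z_T/Z_0)+\mathcal W/\sigma^2+\mathcal C.$$

This is the first identity in (7). The second follows because the reciprocal density has mean one under $\overrightarrow{\mathbb P}^{\pi_0,a}$. ∎
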